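# Decompositions of a Third-Order Tensor in Two Block Terms: Existence and Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a tensor can be split into two blocks that are both smaller in every mode, and in how many ways. A generic complex $(I\times J\times K)$ tensor with $2\le I\le J\le K$ has such a splitting if and only if $K\le I+J-2$ and the format is not $3\times3\times3$. Both terms are then rank-$(I-1,J-1,K-1)$, and there are finitely many choices for their subspaces. We give a formula for this number in every format. For cubes of side $2,\dots,6$ it equals $1$, $0$, $172$, $2650$, $131526$. If $K\le I+J-2$ and $I+J+K$ is even, the sign of the hyperdeterminant decides whether a generic real tensor has an odd or an even number of real splittings. For generic complex tensors with full mode-$n$ ranks, we find all common block sizes for which two terms suffice. For generic complex cubes, we find the asymptotically smallest cubic blocks for three and four terms.

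**Key words.** multilinear algebra, block term decomposition, generic decomposition, hyperdeterminant

**AMS subject classifications.** 15A69, 14N07, 14N10

## 1. Introduction

The block term decompositions of De Lathauwer [2] range from the Tucker decomposition, which has one block, to the CANDECOMP/PARAFAC decomposition, which has many scalar blocks. Their theory has mostly been developed for terms that are small compared to the tensor. In this paper we start from the Tucker end. *Can a Tucker block be written as the sum of two blocks that are smaller in all three modes? If so, in how many ways?*

For $2\times2\times2$ tensors the answer is classical. A generic complex tensor is the sum of two rank-1 terms in exactly one way, and for a real tensor the terms are real when Cayley's hyperdeterminant is positive [4, 17]. This fact drives the analysis of rank-$(2,2,2)$ terms in [2, section 5.2]. We show that it is the first case of a theory that covers all formats. The reason is that, for two terms of rank $(I-1,J-1,K-1)$, the number of conditions always equals the number of parameters once the overlap of the blocks is taken into account.

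For $2\le I\le J\le K$, our main results are the following.

1. A generic complex tensor has finitely many splittings, where splittings with the same subspaces are identified. Their number is given by a trace formula in binomial matrices (Theorem 4.1).
2. The number is positive if and only if $K\le I+J-2$ and the format is not $3\times3\times3$. In these formats, every complex tensor with nonzero hyperdeterminant splits (Theorem 4.3).
3. If $K\le I+J-2$ and $I+J+K$ is even, then every real tensor whose suitably signed hyperdeterminant is positive splits over $\mathbb R$ (Theorem 5.1).

Section 2 contains the definitions and section 3 some basic lemmas. Complex and real tensors are treated in sections 4 and 5. Section 6 deals with other block sizes and with three and four terms.

### 1.1. Notation and basic definitions

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. As in [2], $\bullet_n$ is the mode-$n$ product, and a tensor is rank-$(L,M,N)$ if these are its mode-$n$ ranks. We view $\mathcal T\in\mathbb K^{I\times J\times K}$ as the form $\mathcal T(\mathbf x,\mathbf y,\mathbf z)=\sum t_{ijk}x_iy_jz_k$. Arguments may be listed in any order when their modes are clear. A property is *generic* if it holds outside a proper algebraic subset. We put $\binom ij=0$ unless $0\le j\le i$.

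Throughout, $I,J,K\ge2$ and
$$L=I-1,\qquad M=J-1,\qquad N=K-1,\qquad D=L+M+N.$$

**Definition 1.1.** *The format is* admissible *if each of $L,M,N$ is smaller than the sum of the other two.*

For an admissible format there are integers $\alpha,\beta,\gamma\ge0$ such that
$$(L,M,N)=(\epsilon,\epsilon,\epsilon)+\alpha(0,1,1)+\beta(1,0,1)+\gamma(1,1,0),\tag{1.1}$$
where $\epsilon=1$ for odd $D$ and $\epsilon=2$ for even $D$. Indeed, take $\alpha=(M+N-L-\epsilon)/2$, and similarly for $\beta$ and $\gamma$.

**Definition 1.2.** *A* triangle *of $\mathcal T$ is a point $(\mathbf x,\mathbf y,\mathbf z)$ of $\mathsf S=\mathbb P^L\times\mathbb P^M\times\mathbb P^N$ at which $\mathcal T(\mathbf x,\mathbf y,\cdot)$, $\mathcal T(\mathbf x,\cdot,\mathbf z)$, and $\mathcal T(\cdot,\mathbf y,\mathbf z)$ vanish. A tensor is* degenerate *if it has a complex triangle.*

We use the following facts from [9, Chapters 1 and 14]. The degenerate tensors form a proper irreducible subvariety. For admissible formats it is the zero set of an irreducible integer polynomial, the *hyperdeterminant* $\operatorname{Det}$, which is defined up to sign. In that case a generic degenerate tensor has exactly one triangle, by biduality.

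### 1.2. Earlier work

The general problem of which block sizes give generic or typical decompositions is raised in [2, section 7]. Later work, such as [5, 6], concerns the uniqueness and computation of decompositions that are assumed to exist. The closest result on two general terms that we know is Yang's [18, Proposition 2.19]. It gives the dimension of the set of sums of two blocks and identifies the defect caused by their overlap. For our block size, its hypotheses hold only in the format $2\times2\times2$.

The exception $3\times3\times3$ reflects Strassen's theorem that a generic tensor of this format has border rank five [16]. The hyperdeterminant has been related to real decompositions in the formats $2\times n\times n$ [17] and $m\times n\times(m+n-2)$ [10].

We will identify splittings with closed walks of length six in a graph attached to the tensor. Over finite fields, walks and triangles in this graph are used in cryptanalysis [11, 13]. For $4\times4\times4$ tensors the walk goes back to Cayley [1]. Three steps define an automorphism $g$ of a quartic surface, which Festi, Garbagnati, van Geemen, and van Luijk [7] identified with an automorphism of Oguiso [12]. They show that $g^2$ has Lefschetz number $344$, and they give an example with exactly $344$ fixed points. Our value $172=344/2$ is thus known in another guise. To our knowledge, its meaning for tensor decomposition, the formula for all formats, and the general existence and sign theorems are new.

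## 2. Splittings and hexagons

**Definition 2.1.** *A* splitting *of $\mathcal T\in\mathbb K^{I\times J\times K}$ is a decomposition*
$$\mathcal T=\mathcal T_1+\mathcal T_2,\qquad \mathcal T_r=\mathcal D_r\bullet_1\mathbf A_r\bullet_2\mathbf B_r\bullet_3\mathbf C_r,\tag{2.1}$$
*with $\mathcal D_r\in\mathbb K^{L\times M\times N}$ and with $\mathbf A_r\in\mathbb K^{I\times L}$, $\mathbf B_r\in\mathbb K^{J\times M}$, $\mathbf C_r\in\mathbb K^{K\times N}$ of full column rank.*

The cores are arbitrary. Hence the definition covers any two terms whose mode-$n$ ranks are smaller than $I$, $J$, and $K$.

As in [2], one can swap the terms and change bases in the six column spaces. There is one more unavoidable indeterminacy. A tensor whose mode-$n$ vectors lie in the intersections of the respective column spaces can be moved from one term to the other. We therefore identify two splittings if, possibly after a swap, they have the same six column spaces.

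These column spaces are hyperplanes. They are described by points $\mathbf p_r=(\mathbf x_r,\mathbf y_r,\mathbf z_r)\in\mathsf S$ such that $\mathbf x_r^T\mathbf A_r$, $\mathbf y_r^T\mathbf B_r$, and $\mathbf z_r^T\mathbf C_r$ vanish. We write a point $(\mathbf p_1,\mathbf p_2)$ of $\mathsf S\times\mathsf S$ as
$$\mathbf v=(\mathbf v_1,\dots,\mathbf v_6)=(\mathbf x_1,\mathbf y_2,\mathbf z_1,\mathbf x_2,\mathbf y_1,\mathbf z_2),$$
with indices modulo 6. Then $\mathbf v_i\in\mathbb P^{L_i}$, where $(L_1,\dots,L_6)=(L,M,N,L,M,N)$.

**Definition 2.2.** *The point $\mathbf v$ is a* hexagon *of $\mathcal T$ if*
$$\mathcal T(\mathbf v_i,\mathbf v_{i+1},\cdot)=\mathbf 0,\qquad 1\le i\le6.\tag{2.2}$$
*The point $\mathbf v$ is* proper *if $\mathbf v_i\ne\mathbf v_{i+3}$ in $\mathbb P^{L_i}$ for all $i$.*

The swap of $\mathbf p_1$ and $\mathbf p_2$ preserves hexagons and fixes no proper point. The hexagons on the diagonal $\Delta\subset\mathsf S\times\mathsf S$ are the triangles, traversed twice.

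## 3. Basic lemmas

**Lemma 3.1.**

(i) *The point $\mathbf v$ of a splitting is a hexagon.*

(ii) *At a proper point $\mathbf v$, the equations* (2.2) *impose exactly $2D$ independent linear conditions on $\mathcal T$. If they hold, then $\mathbf v$ comes from a splitting.*

(iii) *If a hexagon has $\mathbf v_i=\mathbf v_{i+3}$, then $(\mathbf v_i,\mathbf v_{i+1},\mathbf v_{i+2})$ and $(\mathbf v_{i+3},\mathbf v_{i+4},\mathbf v_{i+5})$ are triangles.*

*Hence the splittings of a nondegenerate tensor over $\mathbb K$ correspond to its hexagons over $\mathbb K$, up to the swap.*

*Proof.* One of $\mathbf v_i,\mathbf v_{i+1}$ annihilates $\mathcal T_1$ and the other annihilates $\mathcal T_2$. This gives (i).

For (ii), choose bases that begin with $\mathbf x_1,\mathbf x_2$, with $\mathbf y_1,\mathbf y_2$, and with $\mathbf z_1,\mathbf z_2$. Then (2.2) says that $t_{ijk}=0$ whenever both 1 and 2 occur among $i,j,k$. The number of such entries is
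$$IJK-2(I-1)(J-1)(K-1)+(I-2)(J-2)(K-2)=2D.$$
If they vanish, let $\mathcal T_2$ consist of the entries that have an index 1, and let $\mathcal T_1$ consist of the others. No nonzero entry of $\mathcal T_r$ has an index $r$, as required.

Part (iii) is immediate from (2.2). ∎

Let $\mathsf H$ be the set of complex pairs $(\mathcal T,\mathbf v)$ in which $\mathbf v$ is a proper hexagon of $\mathcal T$. By (ii), it is a vector bundle of rank $IJK-2D$ over an open subset of $\mathsf S\times\mathsf S$. So $\mathsf H$ is smooth and irreducible of dimension $IJK$.

**Lemma 3.2.** *A generic complex tensor has finitely many hexagons, and they are reduced solutions of* (2.2). *In each of its splittings both terms are exactly rank-$(L,M,N)$.*

*Proof.* A generic tensor is nondegenerate, so its hexagons form a fiber of $\mathsf H\to\mathbb C^{I\times J\times K}$. By generic smoothness this fiber is finite and reduced, possibly empty. If a term had a smaller mode-$n$ rank, its annihilating vector could be varied, and we would obtain infinitely many hexagons. ∎

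We denote the number of splittings of a generic complex tensor by $\nu(I,J,K)$. It is symmetric in its arguments.

**Lemma 3.3.** *We have $\nu(I+1,J+1,K)\ge\nu(I,J,K)$.*

*Proof.* Take a generic $\mathcal T\in\mathbb C^{I\times J\times K}$, and take $\mathbf c$ such that $\mathbf c^T\mathbf z_1$ and $\mathbf c^T\mathbf z_2$ are nonzero for all hexagons of $\mathcal T$. Define
$$\mathcal T'((\mathbf x,\xi),(\mathbf y,\eta),\mathbf z)=\mathcal T(\mathbf x,\mathbf y,\mathbf z)+\xi\eta\,\mathbf c^T\mathbf z.$$
Each hexagon of $\mathcal T$, extended by $\xi_r=\eta_r=0$, is a proper hexagon of $\mathcal T'$. The equations for $\mathcal T'$ include $\xi_r\mathbf c^T\mathbf z_{3-r}=\eta_r\mathbf c^T\mathbf z_{3-r}=0$. Near the extended hexagons they force $\xi_r=\eta_r=0$, so these hexagons are isolated.

A holomorphic map between manifolds of equal dimension is open at an isolated point of a fiber. Hence all tensors near $\mathcal T'$ have at least $2\nu(I,J,K)$ hexagons. ∎

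## 4. Splittings of complex tensors

### 4.1. The number of splittings

For integers $m,a,b\ge0$, define
$$\mathbf P_m^{a,b}=\left[(-1)^i\binom{i}{m-j}\right]_{0\le i\le a,\ 0\le j\le b},\qquad \mathbf G_m=\mathbf P_m^{L,M}\,\mathbf P_m^{M,N}\,\mathbf P_m^{N,L}.$$
Note that $\mathbf G_m=\mathbf 0$ for $m>L+M$.

**Theorem 4.1.** *For all $I,J,K\ge2$,*
$$\nu(I,J,K)=\frac12\sum_{m\ge0}\operatorname{trace}\left(\mathbf G_m^2-\mathbf G_m\right).\tag{4.1}$$
*A nondegenerate complex tensor has either infinitely many splittings or at most $\nu(I,J,K)$.*

*Proof.* The system (2.2) has $2D+6$ equations, which satisfy six relations. The relations become dependent on $\Delta$. We therefore blow up $\Delta$, as in the proof of the double point formula [8, section 9.3].

(i) *The relations.* Let $h_i$ be the hyperplane class of the factor of $\mathsf S\times\mathsf S$ that contains $\mathbf v_i$, and let $h=h_1+h_2+h_3$. Consider the vector bundles
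$$F=\bigoplus_{i=1}^6(\mathbb C^{L_{i+2}+1})^*\otimes\mathcal O(h_i+h_{i+1}),\qquad G=\bigoplus_{i=1}^6\mathcal O(h_i+h_{i+1}+h_{i+2}).$$
The left-hand sides of (2.2) form a section $s_{\mathcal T}$ of $F$. It is annihilated by the map
$$\psi:F\to G,\qquad \psi(f)_i=f_i(\mathbf v_{i+2})-f_{i+1}(\mathbf v_i).$$
The transpose of $\psi$ sends $(\lambda_i)$ to $(\lambda_i\mathbf v_{i+2}-\lambda_{i-1}\mathbf v_{i-1})_i$. A nonzero vector in its kernel has no zero entry, and it forces $\mathbf v\in\Delta$. Hence $\psi$ is surjective outside $\Delta$.

Near a point of $\Delta$, write $\mathbf v_i=(1,\mathbf w_i)$, using the same chart for $i$ and $i+3$. The transpose then has the components
$$\lambda_i-\lambda_{i-1},\qquad \lambda_i\mathbf w_{i+2}-\lambda_{i-1}\mathbf w_{i-1}.$$
Take $\lambda_1$ and five of the differences as coordinates, and eliminate these differences from the other components. This brings $\psi$ into the form $\operatorname{blockdiag}(\mathbf I_{5\times5},\mathbf r^T)$. The nonzero entries of $\mathbf r$ are those of the vectors $\mathbf w_{i+2}-\mathbf w_{i-1}$, and they generate the ideal of $\Delta$. So the cokernel of $\psi$ is a line bundle on $\Delta$. On $\Delta$ the kernel of the transpose is spanned by $(1,\dots,1)$. Therefore each summand of $G$ maps onto the cokernel, which is thus $\mathcal O(h)|_\Delta$.

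(ii) *Reduction to a Chern number.* Let $\pi$ be the blow-up of $\mathsf S\times\mathsf S$ along $\Delta$, with exceptional divisor $e$. The pullback of $\mathbf r$ is a local equation of $e$ times a nowhere vanishing vector. Hence $E=\ker\pi^*\psi$ is a subbundle of $\pi^*F$ of rank $2D$, and we have an exact sequence
$$0\to E\to\pi^*F\to\pi^*G\to\mathcal O(h)|_e\to0.\tag{4.2}$$
The pullback of $s_{\mathcal T}$ is a section of $E$. If $\mathcal T$ is nondegenerate, it has no zero on $e$, and its zeros are the hexagons. When these are finite in number, their multiplicities add up to $\int c_{2D}(E)$. By Lemma 3.2,
$$2\nu(I,J,K)=\int c_{2D}(E).$$
This also proves the second assertion of the theorem.

(iii) *The contribution of the diagonal.* For $p=3$ and $p=6$, with indices modulo $p$, put
$$\Gamma_p=\prod_{i=1}^p\frac{(1+h_{i+1}+h_{i+2})^{L_i+1}}{1+h_i+h_{i+1}+h_{i+2}}.$$
These are cohomology classes on $\mathsf S$ and $\mathsf S\times\mathsf S$, respectively. For the diagonal embedding $\iota$ we have $\iota^*\Gamma_6=\Gamma_3^2$. By (4.2),
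$$c(E)=\pi^*\Gamma_6\cdot\frac{1+h}{1+h-e}=\pi^*\Gamma_6\cdot\sum_{k\ge0}\frac{e^k}{(1+h)^k}.$$
The normal bundle of $\Delta$ is the tangent bundle of $\mathsf S$. Let $t_1,\dots,t_D$ be its Chern roots, and let $\sigma_j$ be the part of degree $j$ of $\prod_a(1+t_a)^{-1}$. By [8, Corollary 4.2.2], we have $\pi_*e^k=0$ for $0<k<D$ and $\pi_*e^{D+j}=(-1)^{D+j-1}\iota_*\sigma_j$. Therefore
$$\pi_*\sum_{k\ge0}\frac{e^k}{(1+h)^k}=1-(-1)^D\,\iota_*\prod_{a=1}^D(1+h-t_a)^{-1}.$$
The Euler sequences of the three projective spaces give
$$\prod_{a=1}^D(1+h-t_a)=\prod_{i=1}^3\frac{(1+h-h_i)^{L_i+1}}{1+h}=\Gamma_3.$$
The projection formula now yields
$$2\nu(I,J,K)=\int_{\mathsf S\times\mathsf S}\Gamma_6-(-1)^D\int_{\mathsf S}\Gamma_3.\tag{4.3}$$

(iv) *Evaluation.* Since $h_i^{L_i+1}=0$, the $i$th factor of $\Gamma_p$ equals
$$\sum_{k_i=0}^{L_i}(-h_i)^{L_i-k_i}(1+h_{i+1}+h_{i+2})^{k_i}.$$
The integral of $\Gamma_p$ is the coefficient of $\prod h_i^{L_i}$. This monomial has the highest degree that occurs in the product, so the summands 1 can be dropped. We obtain
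$$\int\Gamma_p=\sum_{0\le k_i\le L_i}(-1)^{\sum(L_i-k_i)}\,W(k_1,\dots,k_p),$$
where $W(\mathbf k)$ is the coefficient of $\prod h_i^{k_i}$ in $\prod(h_{i+1}+h_{i+2})^{k_i}$.

Suppose that $h_{i+2}$ is taken $a_i$ times from the $i$th factor. The exponent of $h_{i+2}$ is correct when $a_i+k_{i+1}-a_{i+1}=k_{i+2}$. This says that $a_i+k_{i+1}$ has a value $m$ independent of $i$. Hence
$$W(\mathbf k)=\sum_{m\ge0}\prod_{i=1}^p\binom{k_i}{m-k_{i+1}}.\tag{4.4}$$
It follows that $\int\Gamma_6=\sum_m\operatorname{trace}\mathbf G_m^2$ and $(-1)^D\int\Gamma_3=\sum_m\operatorname{trace}\mathbf G_m$. Substitution in (4.3) gives (4.1). ∎

*Example 1.* By (4.1), $\nu$ is the sum of $\lambda(\lambda-1)/2$ over the eigenvalues $\lambda$ of all $\mathbf G_m$. Let $L\le M\le N$. The matrix $\mathbf P_m^{m,m}$ represents the substitution $(s,t)\mapsto(-s-t,s)$ on binary forms of degree $m$, so its cube is the identity. Columns with index $j>m$ vanish. Hence for $m\le M$ the matrix $\mathbf G_m$ has only eigenvalues 0 and 1, and it suffices to consider $M<m\le L+M$. After deletion of zero rows and columns, the remaining matrices are as follows.

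| Format | Matrices | Eigenvalues other than $0,1$ | $\nu$ |
|---|---|---|---|
| $2\times2\times2$ | $\mathbf G_2=-1$ | $-1$ | $1$ |
| $2\times3\times3$ | $\mathbf G_3=-2$ | $-2$ | $3$ |
| $3\times3\times3$ | $\mathbf G_3=\left(\begin{smallmatrix}0&-1\\1&2\end{smallmatrix}\right)^3$, $\mathbf G_4=1$ | none | $0$ |
| $3\times4\times4$ | $\mathbf G_4=\left(\begin{smallmatrix}-3&-6\\4&7\end{smallmatrix}\right)$, $\mathbf G_5=3$ | $3,\ 3$ | $6$ |
| $4\times4\times4$ | $\mathbf G_4=\left(\begin{smallmatrix}0&0&-1\\0&1&2\\-1&-3&-3\end{smallmatrix}\right)^3$, $\mathbf G_5=\left(\begin{smallmatrix}0&1\\-1&-3\end{smallmatrix}\right)^3$, $\mathbf G_6=-1$ | $-1,\ -9\pm4\sqrt5,\ -1$ | $172$ |

In the last row the hexagons are the fixed points of the square of Cayley's automorphism, so [7] provides an independent check. The formula also gives $\nu(5,5,5)=2650$ and $\nu(6,6,6)=131526$.

**Corollary 4.2.** *As $n\to\infty$,*
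$$\nu(n,n,n)\sim\frac{2}{729\sqrt3}\cdot\frac{64^n}{(\pi n)^{5/2}}.$$

*Proof.* Since $W(\mathbf k)\le2^{\sum k_i}$, the last term of (4.3) is $O(8^L)$. For $p=6$, put $k_i=L-j_i$ and $\omega_L(\mathbf j)=2^{-\sum k_i}W(\mathbf k)$. Then
$$\int\Gamma_6=64^L\sum_{0\le j_i\le L}(-1/2)^{\sum j_i}\,\omega_L(\mathbf j).$$
By (4.4), $\omega_L(\mathbf j)$ is a sum of products of six binomial probabilities. For fixed $\mathbf j$, the local limit theorem gives
$$\omega_L(\mathbf j)\sim\left(\frac2{\pi L}\right)^3\int_{\mathbb R}\exp(-12t^2/L)\,dt=\frac4{\sqrt3}(\pi L)^{-5/2}.$$
Bound five of the probabilities by $(k_i+1)^{-1/2}$ and sum the sixth. This gives $\omega_L(\mathbf j)\le L^{-5/2}\prod(j_i+1)^{1/2}$. So dominated convergence applies, and the sum over $\mathbf j$ contributes the factor $(2/3)^6$. ∎

### 4.2. Existence and uniqueness

**Theorem 4.3.** *A generic tensor in $\mathbb C^{I\times J\times K}$ has a splitting if and only if the format is admissible and different from $3\times3\times3$. In these formats every tensor with $\operatorname{Det}\mathcal T\ne0$ has a splitting. Moreover, $\nu\ge3$ in all of them except $2\times2\times2$.*

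*Proof.* If, say, $N\ge L+M$, then $\mathcal T(\mathbf x,\mathbf y,\cdot)=\mathbf 0$ consists of $N+1$ generic bilinear equations on a variety of dimension $L+M$. There is no solution, and hence no hexagon. Also, $\nu(3,3,3)=0$ by Example 1.

Consider any other admissible format. By (1.1), it arises from $2\times2\times2$ or $3\times3\times3$ by steps that increase two dimensions by one. If there is at least one step, then the first leads to $2\times3\times3$ or $3\times4\times4$, up to order. Lemma 3.3 and Example 1 then give $\nu\ge3$. If there is no step, the format is $2\times2\times2$ and $\nu=1$.

Since $\mathsf S\times\mathsf S$ is compact, the tensors that have a hexagon form a closed set. If $\nu>0$, this set is dense, so every tensor has a hexagon. For $\operatorname{Det}\mathcal T\ne0$, Lemma 3.1 turns it into a splitting. ∎

*Remark 1.* By Theorem 4.1, a nondegenerate complex $3\times3\times3$ tensor that has one splitting has infinitely many.

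## 5. Splittings of real tensors

We now extend the sign criterion for real $2\times2\times2$ tensors.

**Theorem 5.1.** *Let the format be admissible, with $I+J+K$ even. Then $\operatorname{Det}$ takes both signs on $\mathbb R^{I\times J\times K}$, and its sign can be normalized so that the following hold.*

(i) *A generic real tensor has an odd number of real splittings if $\operatorname{Det}\mathcal T>0$, and an even number if $\operatorname{Det}\mathcal T<0$.*

(ii) *Every real tensor with $\operatorname{Det}\mathcal T>0$ has a real splitting.*

*Proof.* The real points of $\mathsf H$, modulo the swap, form a manifold of dimension $IJK$. By Lemma 3.1(iii), its projection to $\mathbb R^{I\times J\times K}$ is a proper map over the set $\operatorname{Det}\ne0$. It therefore has a degree modulo 2, which is a locally constant function $\rho$ on this set. For generic $\mathcal T$, the value $\rho(\mathcal T)$ is the parity of the number of real splittings. Wherever $\rho=1$, the fiber is nonempty. We show that $\rho$ changes exactly when the sign of $\operatorname{Det}$ does.

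(a) *Generic degenerate tensors.* Let $\mathcal T_0$ have exactly one triangle $\mathbf p_0$. Choose bases that begin with its three vectors. For $\mathbf w=(\mathbf w_1,\mathbf w_2,\mathbf w_3)\in\mathbb C^L\times\mathbb C^M\times\mathbb C^N$ and any tensor $\mathcal T$, put
$$f(\mathbf w)=\mathcal T((1,\mathbf w_1),(1,\mathbf w_2),(1,\mathbf w_3)).$$
Let $c$ be the cubic part of $f$. Subscripts denote derivatives, so that $f_i$ and $f_{ij}$ are the blocks of the gradient and the Hessian. The matrix
$$\mathbf\Omega(\mathbf w)=\begin{pmatrix}\mathbf 0&f_{12}&-f_{13}\\-f_{21}&\mathbf 0&f_{23}\\f_{31}&-f_{32}&\mathbf 0\end{pmatrix}$$
is skew-symmetric of odd order $D$. Let $\mathbf u(\mathbf w)=(\mathbf u_1,\mathbf u_2,\mathbf u_3)$ be its vector of signed principal Pfaffians of order $D-1$. Whenever this vector is nonzero, it spans the kernel of $\mathbf\Omega(\mathbf w)$. Put $q(\mathbf w)=\mathbf u_1^Tf_{12}\mathbf u_2$.

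Call $\mathcal T_0$ *simple* if, for $\mathcal T=\mathcal T_0$, the Hessian $\nabla^2f(\mathbf 0)$ is nonsingular and $q(\mathbf 0)\ne0$. These are Zariski open conditions on the blocks $f_{12}(\mathbf 0)$, $f_{13}(\mathbf 0)$, $f_{23}(\mathbf 0)$, which can be prescribed freely. They do not depend on the chosen bases.

To see that the conditions can be met, take the direct sum indicated by (1.1), with all scalar blocks equal to 1. On a summand of size $(0,1,1)$, $(1,0,1)$, or $(1,1,0)$, both $\nabla^2f$ and $\mathbf\Omega$ are nonsingular. On the summand of size $(1,1,1)$, the Hessian is nonsingular and $\mathbf\Omega$ has the kernel spanned by $(1,1,1)$. Thus $q(\mathbf 0)\ne0$.

Consequently, the degenerate tensors that are not simple, including those with several triangles, lie in an algebraic set $\Sigma$ of codimension at least two. Real simple tensors exist, because the real tensors with a real triangle are Zariski dense among the degenerate tensors.

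(b) *Hexagons near the triangle.* Let $\mathcal T_0$ be real and simple. Its triangle is unique and hence real, so we can use real bases. In the coordinates above, write $\mathbf p_1=\mathbf w+\mathbf d$ and $\mathbf p_2=\mathbf w-\mathbf d$.

Two of the six conditions (2.2) say that the affine functions $f(\mathbf w_1\pm\mathbf d_1,\mathbf w_2\mp\mathbf d_2,\cdot)$ vanish. Taking their gradients and their values at $\mathbf w_3$, we get
$$\begin{aligned}
f_3\pm(f_{31}\mathbf d_1-f_{32}\mathbf d_2)-c_3(\mathbf d)&=\mathbf 0,\\
f\pm(f_1^T\mathbf d_1-f_2^T\mathbf d_2)-\mathbf d_1^Tf_{12}\mathbf d_2&=0,
\end{aligned}$$
where $f$ and its derivatives are evaluated at $\mathbf w$. The other conditions follow by cyclic permutation. Together, the gradient equations are equivalent to
$$\mathbf\Omega(\mathbf w)\mathbf d=\mathbf 0,\qquad\nabla f(\mathbf w)=\nabla c(\mathbf d).\tag{5.1}$$
By (5.1), the three numbers $f_i^T\mathbf d_i$ all equal $c(\mathbf d)$, and the numbers $\mathbf d_i^Tf_{ij}\mathbf d_j$, $i\ne j$, coincide. The six value equations therefore reduce to $f(\mathbf w)=\mathbf d_1^Tf_{12}\mathbf d_2$.

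For $(\mathcal T,\mathbf w)$ near $(\mathcal T_0,\mathbf 0)$, the first equation of (5.1) means that $\mathbf d=t\,\mathbf u(\mathbf w)$ for a scalar $t$. With $\tau=t^2$, the remaining equations are
$$\nabla f(\mathbf w)=\tau\,(\nabla c)(\mathbf u(\mathbf w)),\qquad f(\mathbf w)=\tau\,q(\mathbf w).\tag{5.2}$$
At $(\mathcal T_0,\mathbf 0,0)$, their Jacobian with respect to $(\mathbf w,\tau)$ is block triangular, with diagonal blocks $\nabla^2f(\mathbf 0)$ and $-q(\mathbf 0)$. So (5.2) has a unique small solution $(\mathbf w(\mathcal T),\tau(\mathcal T))$. It is holomorphic in $\mathcal T$ and real for real $\mathcal T$. The derivative of $\tau$ with respect to the constant term of $f$ is $1/q(\mathbf 0)\ne0$.

By compactness, all triangles of tensors near $\mathcal T_0$ are near $\mathbf p_0$. Hence $\tau(\mathcal T)=0$ if and only if $\mathcal T$ is degenerate. Both $\tau$ and $\operatorname{Det}$ are reduced local equations of this hypersurface, so they differ by a nonvanishing factor. In particular, $\operatorname{Det}$ changes sign with $\tau$. Since $t=\pm\sqrt\tau$, there is one real splitting near $(\mathbf p_0,\mathbf p_0)$ when $\tau>0$ and none when $\tau<0$.

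(c) *The other hexagons.* Choose a swap-invariant neighborhood $\mathsf U$ of $(\mathbf p_0,\mathbf p_0)$ and a ball $\mathsf B$ around $\mathcal T_0$ such that, for $\mathcal T\in\mathsf B$, the hexagons in $\overline{\mathsf U}$ are those found in (b) and lie in $\mathsf U$. By Lemma 3.1(iii), the only improper hexagon of $\mathcal T_0$ is $(\mathbf p_0,\mathbf p_0)$. After shrinking $\mathsf B$, all hexagons outside $\mathsf U$ are therefore proper. Modulo the swap, the real ones form a manifold that maps properly to the whole ball. Their contribution to $\rho$ is thus constant on $\mathsf B$.

By (b) and (c), the function $(-1)^\rho\operatorname{sign}\operatorname{Det}$ extends to a locally constant function on $\mathbb R^{I\times J\times K}\setminus\Sigma$. This set is connected, because $\Sigma$ has codimension at least two. So the function is constant, and we choose the sign of $\operatorname{Det}$ that makes it $-1$. ∎

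## 6. Other block sizes

In this section all tensors are complex. The sums of a given number of terms of given sizes form a constructible set. Such a decomposition therefore exists generically as soon as it exists on a nonempty Euclidean open set.

### 6.1. Two terms of a common size

It remains to consider terms that keep the full dimension in one mode. These give the type-2 decomposition of [2]. The following lemma belongs to the theory of generic representations of the Kronecker quiver [14, 15]. We give a direct proof, by a dimension count in the manner of Schofield [15].

**Lemma 6.1.** *Let $1\le a\le l$, $1\le b\le m$, and $abK\le al+bm$. For generic $\mathbf E_k\in\mathbb C^{l\times b}$ and $\mathbf F_k\in\mathbb C^{a\times m}$, $1\le k\le K$, the map $(\mathbf X,\mathbf Y)\mapsto(\mathbf X\mathbf E_k+\mathbf F_k\mathbf Y)_k$ is onto $(\mathbb C^{a\times b})^K$.*

*Proof.* Otherwise there are, for all data, matrices $\mathbf Z_k\in\mathbb C^{b\times a}$, not all zero, such that
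$$\sum_k\mathbf E_k\mathbf Z_k=\mathbf 0,\qquad\sum_k\mathbf Z_k\mathbf F_k=\mathbf 0.$$
Let $\alpha\le a$ and $\beta\le b$ be the ranks of the vertical and the horizontal stack of the $\mathbf Z_k$. Some pair $(\alpha,\beta)$ occurs for a Zariski dense set of data.

The two equations impose $\alpha l$ and $\beta m$ linear conditions on the data. Up to scaling, the tuples $(\mathbf Z_k)$ depend on fewer than $\alpha(a-\alpha)+\beta(b-\beta)+\alpha\beta K$ parameters. The first equation involves only the column space of the vertical stack, which depends on at most $\beta(b-\beta)+\alpha(\beta K-\alpha)$ parameters. The symmetric statement holds for the second equation. Put
$$g=\alpha\beta K-\alpha^2-\beta^2,\qquad u=\alpha l-\beta b,\qquad v=\beta m-\alpha a.$$
The three dimension counts give $u+v<g$, $u\le g$, and $v\le g$. On the other hand, the hypotheses give
$$u+v\ge0,\qquad g\le\frac\beta b\,u+\frac\alpha a\,v.$$
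If $u,v\ge0$, then $g\le u+v$. If $v<0$, then $u>0$ and $g<u$. If $u<0$, then likewise $g<v$. Each case is a contradiction. ∎

**Theorem 6.2.** *Suppose that none of $I,J,K$ exceeds the product of the other two. Let $a,b,c\ge0$ be integers, with the modes ordered so that $c$ is the smallest. A generic tensor in $\mathbb C^{I\times J\times K}$ is the sum of two terms with mode-$n$ ranks at most $(I-a,J-b,K-c)$ if and only if one of the following holds:*

(i) *$a=b=c=1$, and the format is admissible and different from $3\times3\times3$;*

(ii) *$c=0$, $2a\le I$, $2b\le J$, and $abK\le a(I-a)+b(J-b)$.*

*Proof.* For $c\ge1$ this is Lemma 3.2 together with Theorem 4.3. Let $c=0$.

A generic tensor is rank-$(I,J,K)$, so $2a\le I$ and $2b\le J$ are necessary. The $r$th term is annihilated by subspaces $\mathsf X_r$ and $\mathsf Y_r$ of dimensions $a$ and $b$. Hence
$$\mathcal T(\mathsf X_1,\mathsf Y_2,\cdot)=0,\qquad\mathcal T(\mathsf X_2,\mathsf Y_1,\cdot)=0.\tag{6.1}$$
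The first equation imposes $abK$ conditions, and $(\mathsf X_1,\mathsf Y_2)$ depends on $a(I-a)+b(J-b)$ parameters. This gives the last inequality.

Conversely, assume (ii). As in Lemma 3.1, equations (6.1) yield a decomposition if $\mathsf X_1\cap\mathsf X_2=0$ and $\mathsf Y_1\cap\mathsf Y_2=0$. If $ab=0$, they hold trivially. Otherwise choose such coordinate subspaces, and choose $\mathcal T_0$ generically subject to (6.1).

The derivative of the first equation with respect to $(\mathsf X_1,\mathsf Y_2)$ is the map of Lemma 6.1, with $l=I-a$ and $m=J-b$. Its coefficients are entries of $\mathcal T_0$ outside both zero blocks. They are therefore generic, and the derivative is onto. The same holds for the second equation, which involves different unknowns. By the implicit function theorem, (6.1) has a nearby solution for every tensor near $\mathcal T_0$. ∎

### 6.2. Three and four terms

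Let $\ell_R(n)$ be the least $\ell$ such that a generic tensor in $\mathbb C^{n\times n\times n}$ is a sum of $R$ terms with mode ranks at most $\ell$. By Theorem 6.2, $\ell_2(n)=n-1$ for $n\ge4$. The next theorem shows that four terms are needed to shrink the blocks by a constant factor. A covering argument like the one in its proof is used for the generic subrank in [3].

**Theorem 6.3.** *As $n\to\infty$,*
$$\ell_3(n)=n-\sqrt{3n/2}+O(1),\qquad\ell_4(n)=\tfrac34n+O(n^{2/3}).$$

*Proof.* Call $s$ *feasible* if $\ell_R(n)\le n-s$. All smaller values are then feasible too. Choose $s$-dimensional subspaces $\mathsf X_r,\mathsf Y_r,\mathsf Z_r$ that are to annihilate the $r$th term. The sums of such terms form a linear space. Its codimension takes its smallest value $\delta$ for generic subspaces. If $s$ is feasible, then
$$\delta\le3Rs(n-s).\tag{6.2}$$

(i) *Three terms.* Let $3s\le n$, and let the three subspaces in each mode be independent. In adapted bases, a decomposition exists if and only if $\mathcal T$ vanishes on the six blocks $\mathsf X_{\sigma(1)}\times\mathsf Y_{\sigma(2)}\times\mathsf Z_{\sigma(3)}$, $\sigma\in S_3$. Indeed, every other entry avoids the subspaces of some term and can be assigned to that term. So $\delta=6s^3$, and (6.2) excludes $\sqrt{3n/2}<s\le n/3$.

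For the converse, take coordinate subspaces and a tensor $\mathcal T_0$ that vanishes on the six blocks. Moving $\mathsf X_r$ in the direction of one of the $n-3s$ remaining basis vectors $\mathbf e$ affects only the two blocks with $\sigma(1)=r$. We may choose $\mathcal T_0(\mathbf e,\cdot,\cdot)$ to have a single nonzero entry on the two corresponding products $\mathsf Y_{\sigma(2)}\times\mathsf Z_{\sigma(3)}$. The move then changes one chosen mode-1 vector of one block arbitrarily, and nothing else.

In this way, for each mode $k$ and term $r$, we control $n-3s$ chosen mode-$k$ vectors in the two blocks with $\sigma(k)=r$. Different pairs $(k,r)$ use different entries of $\mathcal T_0$. If the chosen vectors cover all six blocks, then the derivative of the equations is onto and $s$ is feasible.

Let $t=\lfloor s/3\rfloor$. For even $\sigma$, cut the block into $s$ slices by fixing the second index. Cover $t$ slices by mode-3 vectors and the others by mode-1 vectors. For odd $\sigma$, exchange the roles of modes 1 and 2. Each pair $(k,r)$ serves one even and one odd block, so it uses at most $\max(s(s-t),2st)=s(s-t)$ vectors. Hence $s$ is feasible if $3s+s\lceil2s/3\rceil\le n$.

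(ii) *Four terms.* Take four disjoint index sets of size $\lfloor n/4\rfloor$. The three indices of any entry miss one of them, so $\lfloor n/4\rfloor$ is feasible.

Now let $n/4<s\le n/3$ and take generic subspaces. The relations $\mathbf x_1+\dots+\mathbf x_4=\mathbf 0$ with $\mathbf x_r\in\mathsf X_r$ form a space of dimension $4s-n$. Any one $\mathbf x_r$ determines the relation, because any three of the subspaces are independent. Given one relation in each mode, define the linear functional
$$\Lambda(\mathcal T)=\sum_{\sigma\in S_3}\operatorname{sign}(\sigma)\,\mathcal T(\mathbf x_{\sigma(1)},\mathbf y_{\sigma(2)},\mathbf z_{\sigma(3)}).$$
It vanishes on the first three terms. It is multilinear and alternating in the triples $(\mathbf x_r,\mathbf y_r,\mathbf z_r)$, so replacing the third triple by the fourth only changes its sign. Hence it also vanishes on the fourth term.

The components in $\mathsf X_1\otimes\mathsf Y_2\otimes\mathsf Z_3$ show that these functionals span a space of dimension $(4s-n)^3$. By (6.2), a feasible $s$ in this range satisfies $(4s-n)^3\le12s(n-s)\le3n^2$. ∎

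## 7. Discussion and future research

Splitting a generic block in two is a finite problem with solutions only in order three. A generic square matrix of size at least two splits in infinitely many ways. A generic tensor of order $d\ge4$, with dimensions $2\le I_1\le\dots\le I_d$, does not split at all. Indeed, the analogue of (2.2) for the first two modes imposes $I_3\cdots I_d$ conditions on only $I_1+I_2-2$ parameters.

Several questions are not settled here. Theorem 5.1 does not cover odd $I+J+K$, and it does not exclude real splittings when $\operatorname{Det}\mathcal T<0$. We do not know in which formats, if any, a real splitting exists with probability one. Theorem 6.2 leaves open the case of two terms of different sizes, one of which keeps a full dimension. Finally, Theorems 6.2 and 6.3 show that $\ell_R(n)/n$ tends to $1$, $1$, and $3/4$ for $R=2,3,4$, whereas a count of the core entries suggests $R^{-1/3}$. It would be interesting to determine the behavior for $R=5$.

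## References

[1] A. Cayley, *A memoir on quartic surfaces*, Proc. London Math. Soc., 3 (1869/71), pp. 19–69.

[2] L. De Lathauwer, *Decompositions of a higher-order tensor in block terms—Part II: Definitions and uniqueness*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1033–1066.

[3] H. Derksen, V. Makam, and J. Zuiddam, *Subrank and optimal reduction of scalar multiplications to generic tensors*, J. London Math. Soc., 110 (2024).

[4] V. de Silva and L.-H. Lim, *Tensor rank and the ill-posedness of the best low-rank approximation problem*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1084–1127.

[5] I. Domanov and L. De Lathauwer, *On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 747–803.

[6] I. Domanov, N. Vervliet, E. Evert, and L. De Lathauwer, *Decomposition of a tensor into multilinear rank-$(M_r,N_r,\cdot)$ terms*, SIAM J. Matrix Anal. Appl., 45 (2024).

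[7] D. Festi, A. Garbagnati, B. van Geemen, and R. van Luijk, *The Cayley–Oguiso automorphism of positive entropy on a K3 surface*, J. Mod. Dyn., 7 (2013), pp. 75–97.

[8] W. Fulton, *Intersection Theory*, 2nd ed., Springer, Berlin, 1998.

[9] I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants*, Birkhäuser, Boston, 1994.

[10] M. Michałek, H. Moon, B. Sturmfels, and E. Ventura, *Real rank geometry of ternary forms*, arXiv:1601.06574, 2016.

[11] A. K. Narayanan, Y. Qiao, and G. Tang, *Algorithms for matrix code and alternating trilinear form equivalences via new isomorphism invariants*, in Advances in Cryptology—EUROCRYPT 2024.

[12] K. Oguiso, *Free automorphisms of positive entropy on smooth Kähler surfaces*, Adv. Stud. Pure Math., 65 (2015), pp. 187–199.

[13] L. Ran and S. Samardjiska, *Rare structures in tensor graphs: Bermuda triangles for cryptosystems based on the Tensor Isomorphism problem*, in Advances in Cryptology—ASIACRYPT 2024.

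[14] M. Reineke, *Dimension expanders via quiver representations*, J. Comb. Algebra, 8 (2024), pp. 111–119.

[15] A. Schofield, *General representations of quivers*, Proc. London Math. Soc. (3), 65 (1992), pp. 46–64.

[16] V. Strassen, *Rank and optimal computation of generic tensors*, Linear Algebra Appl., 52/53 (1983), pp. 645–685.

[17] J. M. F. ten Berge, *Kruskal's polynomial for $2\times2\times2$ arrays and a generalization to $2\times n\times n$ arrays*, Psychometrika, 56 (1991), pp. 631–636.

[18] M. Yang, *On partial and generic uniqueness of block term tensor decompositions*, arXiv:1301.0920, 2013.
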